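# Robustness of classifiers to stealthy $\ell_p$ query attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who sees only the decisions of a classifier pays much more for a flagged query than for an accepted one. We determine, up to constants and for every $p\in(1,\infty]$, how close to the smallest $\ell_p$ adversarial perturbation an attacker can come with $N$ queries of which at most $B$ are flagged. For $p\ge2$, the optimal ratio in dimension $d$ is of order $1+\sqrt{d/(B\ln(eN/B))}$, and for $p=2$ we find the leading constant. For $p<2$, a second obstruction appears, with a transition near $N=d^{2/p-1}$. The lower bounds hold for linear classifiers. The attacks that match them up to constants need only an approximately flat decision boundary.

## 1 Introduction

Classifiers that screen spam, malware or images often reveal nothing but their decision. A *decision-based attack* starts from a flagged input and queries the classifier until it finds a nearby accepted one. The two answers have different prices, since a flagged query can get an account throttled or suspended.

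Debenedetti et al. (2023) observed that existing attacks issue many flagged queries. They reduced this number by a small factor, often at the price of many more accepted queries, and posed the open problem of finding attacks that do better under such costs. We settle the minimax form of this problem: *how much can any attack gain by trading flagged queries for accepted ones?*

Our starting point is an idea of Franceschi et al. (2018). Near a flat boundary with normal $w$, a perturbation acts only through its inner product with $w$. This product has size $d^{-1/p}\|w\|_2$ for unit $\ell_p$ noise, and $\|w\|_q$ for the best unit perturbation, where $1/p+1/q=1$. We apply this comparison separately on many blocks of coordinates to build attacks. For the lower bounds we reverse the roles, and let the weights be the noise. We obtain the following results.

- For linear classifiers and $p\ge2$, the optimal distortion depends on the two budgets only through $B\ln(eN/B)$. Accepted queries therefore save exactly a logarithmic factor in flagged queries. For $p=2$ we also obtain the leading constant.
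- For $1<p<2$, we again find matching bounds. Here accepted queries can save a polynomial factor.
- The order-optimal attacks extend to nonlinear classifiers whose boundary is locally confined to a slab, however rough the boundary is inside it.

**Related work.** Lowd and Meek (2005) and Nelson et al. (2012) study near-optimal evasion of linear and convex-inducing classifiers, counting all queries equally. Chen et al. (2020) and Rahmati et al. (2020) estimate the boundary normal by averaging random probes. Głuch and Urbanke (2021) bound total query counts from below by the entropy of the decision boundary. The closest work is that of Salmani et al. (2025), who adapt binary search and normal estimation to unequal costs. Like them, we probe from a point on the accepted side. To our knowledge, no earlier work proves a trade-off between $B$, $N$ and distortion that is optimal over all attacks. We claim no novelty for $p=2$ and $B=N$, where averaging and a standard covering argument give the answer.

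Several of our tools come from elsewhere. Restricting a perturbation to a random subspace is analyzed by Fawzi et al. (2016). Covering arguments of the kind used here appear in Wyner (1967) and Brieden et al. (2001), and the count of transcripts is that of the egg-dropping puzzle. For $p<2$ we borrow precision sampling (Andoni et al., 2011), adaptive search for a heavy coordinate (Indyk et al., 2011), and the idea of hiding a spike in noise (Andoni et al., 2013). Those works count all linear measurements equally, so controlling flagged answers requires a different analysis and a different noise.

**Outline.** Section 2 defines the model. Section 3 states the results for linear classifiers, and Section 4 extends them. Section 5 draws consequences. All proofs are in the appendices.

## 2 Definitions and notations

Let $f:\mathbb R^d\to\mathbb R$ be a classifier, with $d\ge3$. A point $z$ is *flagged* if $f(z)<0$ and *accepted* otherwise. The attacker holds a flagged point, which we place at the origin. Its distance to the accepted set is
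$$r^*=\inf\{\|z\|_p: f(z)\ge0\}.$$
A linear classifier can then be written $f(z)=w\cdot z-1$, and $r^*=1/\|w\|_q$. We write $\mathcal B_p$ for the unit $\ell_p$ ball.

The attacker is given a target radius $\rho$ and an accepted point $x_0$ with $\|x_0\|_p\le d^2r^*$. This is a weak start: against a linear classifier, random noise of size $O(d\,r^*)$ is already accepted with constant probability (Franceschi et al., 2018, Theorem 1).

For integers $1\le B\le N$, a **$(B,N)$-attack** is a randomized adaptive algorithm that asks for the labels of at most $N$ points. It stops querying once $B$ of them have been flagged, and finally outputs a point. It has **distortion** $\kappa$ if, whenever $\rho\ge\kappa r^*$, its output is accepted and lies in $\rho\mathcal B_p$ with probability at least $2/3$.

Let $\kappa_p(B,N)$ be the infimum of the distortions achievable against all linear classifiers. Clearly $\kappa_p\ge1$. Lower bounds on $\kappa_p$ also apply to attacks that are not given $\rho$, and to every larger family of classifiers.

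Throughout, we set
$$k=\ln\frac{eN}{B},\qquad I=Bk,$$
so that $B\le I\le N$. The letters $c,C$ denote positive constants that may change between occurrences. They are universal for $p\ge2$, and may depend on $p$ for $p<2$. The symbol $\asymp$ denotes equality up to such constants.

## 3 Robustness of linear classifiers

### 3.1 Norms with $p\ge2$

**Theorem 1.** *Let $p\in[2,\infty]$. If $B\ge C$ and $N\ge C\ln d$, then*
$$\kappa_p(B,N)\asymp1+\sqrt{\frac{d}{B\ln(eN/B)}}.$$
*The lower bound holds for all $1\le B\le N$.*

Random noise has distortion of order $\sqrt d$, so queries improve on noise by a factor $\sqrt I$. Halving $B$ at fixed $I$ requires squaring $eN/B$.

In the Euclidean case the trade-off has an exact asymptotic form.

**Theorem 2.** *For all $1\le B\le N$,*
$$\kappa_2(B,N)\ge\left(1-e^{-2(I+1)/(d-1)}\right)^{-1/2}.$$
*If $d$, $B$, $N/B$ and $N/\ln d$ tend to infinity with $I=O(d)$, then*
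$$\kappa_2(B,N)=(1+o(1))\left(1-e^{-2I/d}\right)^{-1/2}.$$

The last expression is the limit given by Gaussian rate–distortion theory for describing a direction with $I$ nats. When flagged answers are rare, label queries thus do as well as arbitrary yes/no questions about $w$ under the same budgets.

### 3.2 Norms with $1<p<2$

**Theorem 3.** *Let $p\in(1,2)$. If $C\ln^4d\le B\le N$, then*
$$\kappa_p(B,N)\asymp1+\frac{d^{1/q}+\sqrt{dk/N}}{(Bk)^{1/q}}.\tag{1}$$
*The lower bound holds for all $1\le B\le N$.*

The first term of the numerator comes from weight vectors with coordinates of equal size, about $I$ of which can be learned. The second comes from one large weight hidden among small ones. It dominates when $N/k<d^{2/p-1}$.

The second term is the harder part of the proof. A Gaussian background hides the large weight well, but has unusually large coordinates of its own, which the attacker can exploit. We use a nearly bounded background and prove that it hides the large weight just as well.

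## 4 Robustness of nonlinear classifiers

### 4.1 Approximately flat boundaries

We use the locally approximately flat (LAF) model of Franceschi et al. (2018), in the following form.

**Definition 1.** A classifier is $(\gamma,\eta)$-LAF if there is a vector $w$ with $\|w\|_q=1/r^*$ such that every $z\in\eta\mathcal B_p$ is flagged when $w\cdot z<1-\gamma$, and accepted when $w\cdot z>1+\gamma$.

Labels inside the slab are arbitrary. In particular, a normal estimated very close to the boundary need not be related to $w$.

### 4.2 Results under the LAF model

**Theorem 4.** *The upper bounds of Theorems 1 and 3 hold against all $(1/2,\eta)$-LAF classifiers, provided*
$$\eta\ge6\|x_0\|_p+B^{1/q}\rho\quad(p\ge2),\qquad \eta\ge6\|x_0\|_p+(B^{1/q}+18d^3)\rho\quad(p<2).$$

For $p=2$ and $\rho\asymp\sqrt{d/I}\,r^*$, the term $B^{1/2}\rho$ is of order $\sqrt{d/k}\,r^*$. This is the scale at which random noise changes the label with probability about $B/N$.

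## 5 Applications

**Unequal query costs.** Charge $N+\omega B$ for a $(B,N)$-attack, where $\omega\ge1$. Let $p\ge2$, $\kappa\ge C$ and $d/\kappa^2\ge\ln(e\omega d)$. The least cost of distortion $\kappa$ is then
$$\asymp\ \frac{d}{\kappa^2}\cdot\frac{\omega}{\ln(e\omega)}.$$
Indeed, Theorem 1 requires $I\ge cd/\kappa^2$, while
$$I\le B\ln(e\omega)+N/\omega\le(N+\omega B)\ln(e\omega)/\omega.$$
The choice $B\asymp d/(\kappa^2\ln(e\omega))$ and $N=\lceil\omega B\rceil$ attains the bound.

**Images.** Take $d=224\cdot224\cdot3$ and $B=100$. By Theorem 2, no attack guarantees a Euclidean distortion below $8.6$ with $10^6$ queries, or below $5.6$ with $10^{12}$ queries.

**Sparse perturbations.** For $1<p<2$ and $N\ge C\ln^4d$, Theorem 3 also solves the classical problem with a single budget:
$$\kappa_p(N,N)\asymp1+(d/N)^{1/q}+\sqrt d\,N^{-1/2-1/q}.$$
Distortion $d^{1/q}$ therefore needs at least $c\,d^{(q-2)/(q+2)}$ queries. Yet with $N\asymp d^{1-2/q}\ln d$, only $O(\ln^4d)$ queries have to be flagged.

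## 6 Conclusion

We have found the optimal trade-off between flagged queries, total queries and distortion for flat decision boundaries. In the $\ell_2$ and $\ell_\infty$ norms considered by Debenedetti et al. (2023), a logarithmic saving in flagged queries is achievable, and no attack can guarantee more.

Our results are worst-case statements, and we have not tested the attacks on trained networks. The endpoint $p=1$ is not covered. For $p<2$, the upper bound leaves out $B<C\ln^4d$.

## A Preliminary Results

We use four known facts.

**(F1) Fuk–Nagaev inequality** (Nagaev, 1979). For $s>2$, $t>0$ and independent centered variables $X_i$,
$$\mathbb P\Big\{\Big|\sum X_i\Big|\ge t\Big\}\le C_st^{-s}\sum\mathbb E|X_i|^s+2\exp\Big(-c_st^2\Big/\sum\mathbb EX_i^2\Big).$$

**(F2) Concentration** (see Ledoux, 2001). Let $Z$ have density $e^{-\Psi}$ on an open convex set, with $\nabla^2\Psi\succeq\mathrm{Id}$. If $F$ is a $\Lambda$-Lipschitz function of $Z$, then $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2\Lambda^2/2}$ for all $s$. By Jensen's inequality, every event $S$ therefore satisfies
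$$|\mathbb E[F\mid S]-\mathbb EF|\le\Lambda\sqrt{2\ln(1/\mathbb P(S))}.$$

**(F3) Reweighting** (Cohen et al., 2015). Let $A$ be a $d\times n$ matrix and $\alpha>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $n/\alpha$ of which differ from $1$, such that the orthogonal projector $P$ onto the column space of $WA$ has $P_{jj}\le\alpha$ for all $j$.

**(F4) Caps.** For $u$ uniform on the unit sphere of $\mathbb R^m$, $m\ge3$, and $0\le t<1$,
$$\frac{c\,(1-t^2)^{(m-1)/2}}{1+t\sqrt m}\le\mathbb P\{u_1\ge t\}\le\frac12(1-t^2)^{(m-1)/2}.$$
To check this, substitute $1-s^2=(1-t^2)(1-a^2)$ in $\int_t^1(1-s^2)^{(m-3)/2}ds$ and use $a\le s\le a+t$.

## B Lower Bounds

### B.1 Counting transcripts

Fix $\rho,T>0$. We run the attack against $f(z)=w\cdot z-1$ from the point $x_0=T\operatorname{sign}(w_1)e_1$. This input is *valid* if $T|w_1|\ge1$ and $T\|w\|_q\le d^2$. We enforce the budgets on invalid inputs too, and replace any output outside $\rho\mathcal B_p$ by $0$.

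We bound the success probability over a random $w$ for each fixed seed of the attack. Averaging over seeds then covers randomized attacks.

**Lemma 1.** *For a fixed seed, there are at most $2e^I$ possible outputs. The space of weights splits into at most $4e^I$ sets, called leaves, on each of which the output and its label are constant. Each leaf is an intersection of at most $N+2$ halfspaces.*

*Proof.* Given $\operatorname{sign}(w_1)$, a run is determined by the positions of its flagged answers. There are at most $\sum_{j\le B}\binom Nj\le e^I$ choices. The sign of $w_1$, each answer, and the label of the output each impose one linear inequality on $w$. ∎

**Lemma 2.** *Let $U$ have independent centered coordinates in $[-1,1]$, and let $\mathcal V\subset\mathcal B_p$ have at most $2e^I$ elements. Then*
$$\mathbb E\max_{v\in\mathcal V}|U\cdot v|\le\begin{cases}C\sqrt I\,d^{1/2-1/p}&p\ge2,\\ C\,I^{1/q}&p<2.\end{cases}$$

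*Proof.* The subgaussian maximal inequality gives the bound $C\sqrt I\max_v\|v\|_2$, which proves the first case. For $p<2$, split each $v$ into its coordinates larger than $I^{-1/p}$ in absolute value and the rest. The first part has $\ell_1$ norm at most $I^{1/q}$. The second has $\ell_2$ norm at most $I^{1/2-1/p}$, and we apply the maximal inequality to it. ∎

Take $w$ uniform on $\{\pm1\}^d$ and $T=1$. The input is valid, and $r^*=d^{-1/q}$. For an attack of distortion $\kappa$, set $\rho=\kappa d^{-1/q}$. Markov's inequality gives $2/3\le\mathbb E\max_v|w\cdot v|$, where the maximum is over the possible outputs. By Lemma 2,
$$\kappa\ge c\sqrt{d/I}\quad(p\ge2),\qquad\kappa\ge c\,(d/I)^{1/q}\quad(p<2).\tag{2}$$
This proves the lower bound of Theorem 1.

### B.2 A nearly bounded background

In the rest of this appendix, $q>2$. Let $U$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. Let $G$ be an independent standard Gaussian vector, and put
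$$\xi=U+G/\sqrt k.$$

**Lemma 3.** *If $w=\xi$, the output is accepted with probability at most $C\rho I^{1/q}$.*

*Proof.* Condition on $U$, and let $\bar G$ be the conditional mean of $G$ given the leaf. By (F2), $\|\bar G\|_2^2\le2\ln(1/\mathbb P(\text{leaf}))$. Hence
$$\mathbb E\|\bar G\|_2^2\le2\ln(4e^I)\le5I.\tag{3}$$

Let $\Pi$ project onto the span of the normals that define the leaf, and let $Z=\Pi G$. Membership in a given leaf depends only on this projection. Thus, given the leaf, $G_i-Z_i$ is independent of $Z$ and has law $\mathcal N(0,1-\Pi_{ii})$. Since $\mathbb E\cosh(\sqrt kG_i)=e^{k/2}$, we get
$$\mathbb E\big[\cosh(\sqrt kZ_i)\,e^{-k\Pi_{ii}/2}\big]=1.$$
Therefore
$$e^{-k/2}\,\mathbb E[\cosh(\sqrt kZ_i)-1]\le\mathbb E[1-e^{-k\Pi_{ii}/2}]\le\tfrac k2\,\mathbb E\,\Pi_{ii}.$$
We have $\bar G=\mathbb E[Z\mid\text{leaf}]$ and $\operatorname{Tr}\Pi\le N+2$. Jensen's inequality now gives
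$$\sum_i\mathbb E[\cosh(\sqrt k\bar G_i)-1]\le\tfrac k2e^{k/2}(N+2).\tag{4}$$

For every real $s$,
$$|s|^q\le(16k)^{q/2-1}s^2+Ck^{q/2}e^{-3k}\big(\cosh(\sqrt ks)-1\big).$$
The first term suffices if $|s|\le4\sqrt k$. If $|s|=\sigma\sqrt k$ with $\sigma>4$, use $e^{-3k}(\cosh(k\sigma)-1)\ge e^{\sigma-3}/4\ge c\sigma^q$. Combining this with (3), (4) and $N=Be^{k-1}$ yields
$$\mathbb E\|\bar G\|_q^q\le CBk^{q/2}.$$

Now average over $U$. The output $v$ and its label are constant on leaves, so
$$\mathbb P\{\xi\cdot v\ge1\}\le\mathbb E\big[\mathbf 1_{\{\xi\cdot v\ge1\}}\,\xi\cdot v\big]\le\mathbb E|U\cdot v|+\frac{\rho}{\sqrt k}\,\mathbb E\|\bar G\|_q.$$
By Lemma 2, this is at most $C\rho(I^{1/q}+B^{1/q})$. ∎

### B.3 Hiding one large weight

**Lemma 4.** *There is a universal $c_0\in(0,1)$ with the following property. Put $\alpha=100(N+2)/d$ and $\lambda=\sqrt{c_0k/\alpha}$, and assume $k^7\alpha\le1$. Let $S$ be an intersection of at most $N+2$ halfspaces with $\mathbb P\{\xi\in S\}\ge e^{-I}/400$. Then*
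$$\frac1d\sum_{i=1}^d\mathbb P\{\xi+\lambda e_i\in S\}\ge0.8\,\mathbb P\{\xi\in S\}.$$

*Proof.* **Step 1: spread the shift.** Let the columns of $A$ be the normals of $S$, and take $W,P$ from (F3). The set $J=\{i:W_{ii}=1\}$ has at least $0.99d$ elements. For $i\in J$, put $y_i=\lambda WPe_i$. Then
$$A^Ty_i=\lambda(WA)^TPe_i=\lambda(WA)^Te_i=\lambda A^Te_i.$$
So $\xi+\lambda e_i\in S$ if and only if $\xi+y_i\in S$. Since $P$ is a projector with diagonal at most $\alpha$,
$$\|y_i\|_2^2\le c_0k,\qquad|y_{ij}|\le\lambda\alpha\le k^{-3},\qquad\sum_{i\in J}y_{ij}^2\le\lambda^2\alpha\le\lambda k^{-3}.\tag{5}$$

**Step 2: change measure.** Write the density of $\xi_1$ as $e^{-V}$. Up to an additive constant,
$$V(t)=kt^2/2-\ln\mathbb Ee^{ktU_1-kU_1^2/2}.$$
The second and third derivatives of the logarithm are $k^2$ and $k^3$ times the corresponding cumulants of a law on $[-1,1]$. Hence $|V''|\le k^2$ and $|V'''|\le8k^3$.

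Also $\mathbb EV'(\xi_1)=0$, and $\mathbb EV''(\xi_1)$ is the Fisher information of $\xi_1$. Convolution does not increase Fisher information, so this is at most that of $U_1$, which equals $\pi^2$.

Define $\ell_i(z)=\sum_j[V(z_j)-V(z_j-y_{ij})]$. Then $e^{\ell_i}$ is the density of $\xi+y_i$ with respect to the law of $\xi$. Taylor's formula and (5) give
$$\mathbb E\,\ell_i(\xi+y_i)\le\sum_j\Big(\frac{\pi^2}2y_{ij}^2+\frac43k^3|y_{ij}|^3\Big)\le7c_0k.$$
The negative part of $\ell_i(\xi+y_i)$ has mean at most $1/e$, since $s\ln(1/s)\le1/e$. With $K=e^{70c_0k+10}$, Markov's inequality therefore gives
$$\mathbb E\min(e^{\ell_i(\xi)},K)\ge\mathbb P\{\ell_i(\xi+y_i)\le\ln K\}\ge0.9.$$
Set $F=\frac1d\sum_{i\in J}\min(e^{\ell_i},K)$. Then $\mathbb EF(\xi)\ge0.89$, and the average in the lemma is at least $\mathbb E[\mathbf 1_S(\xi)F(\xi)]$.

**Step 3: concentrate.** Almost everywhere, there are numbers $a_i\in[0,K]$ depending on $z$ such that
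$$\partial_jF(z)=\frac1d\sum_{i\in J}a_i\big(V''(z_j)y_{ij}+r_{ij}\big),\qquad|r_{ij}|\le4k^3y_{ij}^2.$$
Because $\|WP\|_{\rm op}\le1$, we have $\|\sum_ia_iy_i\|_2\le\lambda K\sqrt d$. Together with (5), this gives
$$\|\nabla F\|_2\le5Kk^2\lambda/\sqrt d\le Kk^{5/2}\sqrt{c_0/N}.$$
The pair $(U,G)$ satisfies the hypothesis of (F2), and $\xi$ is a $\sqrt2$-Lipschitz function of it. Moreover, $\ln(1/\mathbb P\{\xi\in S\})\le7I$ and $I/N=ke^{1-k}$. Hence, with a universal $C$,
$$\mathbb E[F(\xi)\mid\xi\in S]\ge0.89-C\sqrt{c_0}\,k^3e^{(70c_0-1/2)k}.$$
If $c_0$ is small enough, this is at least $0.8$ for every $k\ge1$. ∎

**Proof of the lower bound of Theorem 3.** By (2) and $\kappa_p\ge1$, we may assume that $d$ is large and $\sqrt{dk/N}\ge d^{1/q}$. Since $k\le\ln(eN)$, this implies $N=O(d^{1-2/q}\ln d)$. Thus $k^7\alpha\le1$ and $c\,d^{1/q}\le\lambda\le\sqrt d$.

Take $T=100$ and $\rho=cI^{-1/q}$, so that the probability in Lemma 3 is at most $0.01$. Leaves of probability below $e^{-I}/400$ have total probability at most $0.01$. So, under $w=\xi$, the failing leaves to which Lemma 4 applies have total probability at least $0.98$.

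Now take $w=\xi+\lambda e_i$ with $i$ uniform. By Lemma 4, the attack fails with probability at least $0.78$.

On the other hand, $w_1$ has density at most $1$, and $\mathbb E\|w\|_q=O(\sqrt d)$. So with probability at least $0.9$, the input is valid and $|w_i|\ge\lambda/2$, which gives $r^*\le2/\lambda$. An attack of distortion $\rho\lambda/2$ would then succeed with probability at least $0.6$, a contradiction. Therefore
$$\kappa_p\ge\rho\lambda/2\ge c\sqrt{dk/N}\;I^{-1/q}.\qquad∎$$

## C Attacks on Linear and LAF Classifiers

We prove Theorem 4. Linear classifiers are $(1/2,\infty)$-LAF, so this also completes Theorems 1 and 3.

### C.1 Probes

Rescale space so that $\rho=2$. The promise $\rho\ge\kappa r^*$ becomes $\|w\|_q\ge\kappa/2$. If $\|x_0\|_p\le\rho$, output $x_0$. Otherwise $\|w\|_q\le d^2$.

Query $x_0/2,x_0/4,\dots$ until one is flagged. This takes at most $2\log_2d+1$ queries. The last accepted point $z$, possibly $x_0$ itself, satisfies $1/2\le w\cdot z\le3$.

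To *probe* a vector $v$, query $6z+v$ and $6z-v$. At most one of them is flagged, and in that case we say that the probe *fires*. Since $3\le w\cdot6z\le18$:

- the probe fires whenever $|w\cdot v|\ge18$;
- if it fires, then $|w\cdot v|>1$, and we learn the sign of $w\cdot v$.

It suffices to find $v\in\mathcal B_p$ with $w\cdot v\ge1$, because $2v$ is then accepted. We call such a $v$ a *solution*.

The vectors probed in C.2 have norm at most $B^{1/q}$, and those in C.3 have norm at most $36d^3$. All queries therefore stay in $\eta\mathcal B_p$.

### C.2 Combining blocks

Put
$$b=\lfloor B/10^4\rfloor,\qquad h=\lceil k/\ln5\rceil,\qquad n=bh\asymp I.$$

**Lemma 5.** *Let $s_1,\dots,s_n\in\mathcal B_p$ have disjoint supports, and let $u_j=w\cdot s_j$. There is a procedure with at most $b$ flagged queries and $0.003N$ queries in total that finds a solution whenever $\|u\|_q\ge108$.*

*Proof.* Divide the indices into $b$ batches of size $h$. Fix a $1/2$-net $\mathcal N$ inside the unit ball of $\ell_p^h$, with at most $5^h$ elements. The candidates of batch $l$ are the vectors $\sum_ja_js_j$, where $j$ ranges over the batch and $a\in\mathcal N$. They lie in $\mathcal B_p$. Let $Y_l$ be the largest value of $|w\cdot v|$ among them. The net property gives $\|Y\|_q\ge\|u\|_q/2$.

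Initially, all records $t_l$ are $0$. In each batch, start with $t=b^{-1/q}$ and go through the candidates $v$ as follows.

1. Probe $v/t$. If it does not fire, move to the next candidate.
2. If it fires, record $t_l=t$ and $v_l=\pm v$, with the sign for which $w\cdot v_l>t$. Double $t$ and return to step 1 with the same $v$.

Stop as soon as $\sigma=(\sum_lt_l^q)^{1/q}\ge1$, and return
$$v=\sigma^{1-q}\sum_{l:\,t_l>0}t_l^{q-1}v_l.$$
The supports are disjoint, so $\|v\|_p\le1$. Also $w\cdot v\ge\sigma\ge1$.

If the procedure ends with $\sigma<1$, then $Y_l<18\max(b^{-1/q},2t_l)$ for every $l$. This gives $\|Y\|_q<54$, and hence $\|u\|_q<108$.

If batch $l$ has fired $n_l\ge1$ times, then $n_l\le2^{q(n_l-1)}=b\,t_l^q$. So fewer than $b$ probes have fired as long as $\sigma<1$, and at most $b$ fire in all. The total number of queries is at most $2b(5^h+1)\le30bN/B\le0.003N$. ∎

Partition the coordinates into $n$ blocks $T_j$, possibly empty, each of size at most $m=\lceil d/n\rceil$. For an empty block take $s_j=0$.

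**Proof of Theorem 4 for $p\ge2$.** Let $s_j$ have independent random entries $\pm m^{-1/p}$ on $T_j$. We follow the second and fourth moment argument of Franceschi et al. (2018). Since $q\le2$,
$$\mathbb Eu_j^2=m^{-2/p}\|w_{T_j}\|_2^2\ge\|w_{T_j}\|_q^2/m,\qquad\mathbb Eu_j^4\le3(\mathbb Eu_j^2)^2.$$
By the Paley–Zygmund inequality, $|u_j|\ge\|w_{T_j}\|_q/\sqrt{2m}$ with probability at least $1/12$.

The blocks where this holds carry an expected fraction at least $1/12$ of $\|w\|_q^q$. With probability at least $1/24$, they therefore carry a fraction at least $1/24$, and then
$$\|u\|_q\ge\frac{\|w\|_q}{24\sqrt{2m}}.$$
Run Lemma 5 with fifty independent draws. This fits both budgets, and it succeeds with probability at least $2/3$ once $\|w\|_q\ge C\sqrt m$. Finally, $\sqrt m\le C(1+\sqrt{d/I})$. ∎

### C.3 Finding a heavy coordinate

Let $q>2$, and let $H=\{i:|w_i|\ge108\}$ be the set of *heavy* coordinates. Probing $e_i$ for any $i\in H$ gives a solution.

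Fix a rate $\beta\in(0,1]$ and a threshold $\theta\in[1,d^2]$. One *round* of the search proceeds as follows.

1. Select each coordinate independently with probability $\beta$.
2. Independently give each coordinate a random sign $\epsilon_i$, a multiplier $\mu_i\in[1,d^2]$ with $\mathbb P\{\mu_i\ge t\}=t^{-q}$ for $1\le t\le d^2$, and a uniform leaf of a binary tree of depth $\lceil\log_2(10d)\rceil$.
3. For a node $a$, let $v_a=\sum\epsilon_i\mu_ie_i$, where the sum is over the selected coordinates below $a$. Probe $36v_a/\theta$ at the root, and at both children of every node that fires.
4. If a leaf fires and holds exactly one selected coordinate $i$, probe $e_i$. Stop if this fires.

Rounds are independent. Define $Q_H=\sum_{i\in H}\min(1,|w_i/\theta|^q)$, and let $Q$ be the same sum over all coordinates.

**Lemma 6.** *There is $c_1=c_1(q)\in(0,1)$ with the following property. Assume $H\ne\emptyset$, $\tau\ge1$ and $\beta\|w\|_2^2\le c_1\theta^2/\tau$. Put*
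$$R=\Big\lceil\frac6{\beta Q_H}\Big\rceil,\qquad D=C\Big(\frac Q{Q_H}\ln d+Re^{-\tau}\Big).$$
*With probability at least $3/4$, the search finds a solution within $R+2D$ probes, of which at most $D$ fire.*

*Proof.* We have $\mathbb E\mu_i^2\le q/(q-2)$ and $\beta Q\le\beta\|w\|_2^2/\theta^2\le c_1$. Call $i$ *large* if it is selected and $\mu_i|w_i|\ge\theta$. This has probability at most $\beta\min(1,|w_i/\theta|^q)$, with equality for $i\in H$.

*Success.* Condition on a given $i\in H$ being large, and on its leaf. There are three bad events.

- Another coordinate is large. This has probability at most $c_1$.
- Another coordinate has the same leaf. This has probability at most $1/10$.
- At some node $a$ on the path to this leaf, the other coordinates contribute more than $\theta/2$ in absolute value to $w\cdot v_a$. By Chebyshev's inequality, this has probability at most $\sum_{j\ge0}4\cdot2^{-j}c_1q/(q-2)$.

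For small $c_1$, none of them occurs with probability at least $1/2$. Every node on the path then fires, and the round succeeds. These favourable events are disjoint for different $i$, so their union has probability at least $\beta Q_H/2$. They depend only on the randomness of the round. Hence $R$ rounds all fail with probability at most $e^{-3}$.

*Cost.* For a node $a$ at depth $j$, write $w\cdot v_a=\sum_iX_i$ with independent symmetric terms, and put $\beta_j=2^{-j}\beta$. Some $|X_i|$ is at least $\theta$ with probability at most $\beta_jQ$. The truncated terms $X_i'=X_i\mathbf 1_{\{|X_i|<\theta\}}$ satisfy
$$\sum_i\mathbb E|X_i'|^{2q}\le\beta_j\sum_i\int_0^\theta2q\,t^{2q-1}\min(1,|w_i/t|^q)\,dt\le2\beta_j\theta^{2q}Q.$$
Their total variance is at most $C\beta_j\|w\|_2^2$. A node can fire only if $|w\cdot v_a|>\theta/36$. By (F1) with $s=2q$, and for small $c_1$, this has probability at most
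$$C\beta_jQ+2e^{-2^j\tau}.$$
Summing over the $2^j$ nodes at each depth bounds the expected number of firing nodes in a round by $C(\beta Q\ln d+e^{-\tau})$.

Since $R\le7/(\beta Q_H)$, Markov's inequality shows that at most $D$ probes fire in $R$ rounds, with probability at least $0.9$. Each round starts with one probe, and each firing probe causes at most two more. ∎

### C.4 Proof of Theorem 4 for $p<2$

Let $\theta_0$ be $C_1$ times the right side of (1), with $C_1$ chosen below. Assume $\|w\|_q\ge2\theta_0$, which corresponds to distortion $4\theta_0$. Let $w_H$ be the restriction of $w$ to $H$, and let $w_L=w-w_H$.

The attack runs the procedures of the four cases below, each cut off at one fifth of both budgets. Any vector they return is a solution, so the attack need not know which case holds.

**Case 1: $\|w_L\|_q^q\ge16\cdot108^q\,m$.** Let $s_j=e_i$, with $i$ uniform in $T_j$. The independent variables $\min(1,|u_j/108|^q)$ lie in $[0,1]$, and their sum has mean at least $16$. By Chebyshev's inequality, $\|u\|_q\ge108$ with probability at least $3/4$. Apply Lemma 5.

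In the remaining cases, $\|w_L\|_q\le Cm^{1/q}\le\theta_0$ for large $C_1$. Hence $\|w_H\|_q\ge\theta_0$.

**Case 2: $N\ge10d$.** Probe $e_1,e_2,\dots$ until one fires.

From now on $I\le N<10d$, so $m\le Cd/I$. Hölder's inequality gives
$$\|w_L\|_2\le d^{1/2-1/q}\|w_L\|_q\le C\sqrt d\,I^{-1/q}\le\frac C{C_1}\,\theta_0\sqrt{N/k}.\tag{6}$$

**Case 3: $\|w_H\|_2\le\|w_L\|_2$.** Use Lemma 6 with $\theta=\theta_0$, $\beta=C_2/N$ and $\tau=k$. Here $Q_H\ge1$ and $Q-Q_H\le1$. Thus
$$R\le7N/C_2,\qquad D\le C(\ln d+B/C_2).$$
Choose $C_2$ large enough for these to fit the budgets. Then choose $C_1$ large enough that (6) implies $\beta\|w\|_2^2\le c_1\theta_0^2/k$.

**Case 4: $\|w_H\|_2>\|w_L\|_2$.** Let $a_1\ge a_2\ge\dots$ be the absolute values of the heavy weights, and let $s$ maximize $sa_s^2$. Summing the harmonic series gives
$$\|w\|_2^2\le2sa_s^2\ln(ed).$$
Let $\theta$ be the power of two in $(a_s/2,a_s]$. Let $\beta$ be the largest power of two with $\beta\|w\|_2^2\le c_1\theta^2$. Then
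$$Q_H\ge s,\qquad Q\le\|w\|_2^2/\theta^2\le8s\ln(ed),\qquad\beta Q_H\ge c/\ln d.$$
By Lemma 6 with $\tau=1$, $O(\ln^2d)$ probes suffice.

The attack does not know this pair $(\theta,\beta)$. However, $1\le\theta\le d^2$ and $1\le1/\beta\le Cd^5$, so there are only $O(\ln^2d)$ possible pairs. Trying each with $O(\ln^2d)$ probes costs $O(\ln^4d)$ queries, which fits the budgets.

In every case the attack succeeds with probability at least $3/4$. ∎

## D The Euclidean Constant

We prove Theorem 2.

**Lower bound.** In the setting of B.1, take $w$ uniform on the unit sphere and $T=d^2$. Then $r^*=1$. The density of $w_1$ is at most $\sqrt d/2$, so the input is valid with probability at least $1-d^{-3/2}$. For an attack of distortion $\kappa$, take $\rho=\kappa$. Lemma 1 and (F4) give
$$\frac12\le\frac23\big(1-d^{-3/2}\big)\le e^I\big(1-\kappa^{-2}\big)^{(d-1)/2}.$$
Solving for $\kappa$ proves the bound.

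**Upper bound.** Fix a small $\delta>0$. Repeatedly divide $x_0$ by $1+\delta$ until it is flagged. This uses one flagged query and $O(\delta^{-1}\ln d)\le N/2$ queries in all. The last accepted point $z$ has $1\le w\cdot z<1+\delta$. So $2z-v$ is flagged only if $w\cdot v>1$, and it is always flagged if $w\cdot v\ge1+2\delta$.

Put
$$b=B-1,\qquad m=\lfloor d/b\rfloor,\qquad M=\lfloor N/(2b)\rfloor,\qquad\sigma=(1-\delta)\rho\sqrt b.$$
The hypotheses imply $k\to\infty$, $m\to\infty$ and $M\ge ce^k$.

Draw $b$ mutually orthogonal $m$-dimensional subspaces uniformly at random. In each, draw $M$ independent uniform unit vectors $v$, and query the points $2z-\sigma v$ until one is flagged. Output $\rho/\sqrt b$ times the sum of the vectors that were flagged.

The attack respects both budgets, and its output has norm at most $\rho$. Each flagged vector has $w\cdot v>1/\sigma$. The output is therefore accepted if at least $(1-\delta)b$ subspaces contribute.

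Define $t>0$ by $t^2=1-e^{-2(1-\delta)k/m}$, so that $t\sqrt m\le\sqrt{2k}$. Fix one subspace. With probability tending to one, the projection of $w$ onto it has norm at least $(1-\delta)\|w\|_2/\sqrt b$. By (F4), each candidate has correlation at least $t$ with this projection with probability at least
$$\frac{c\,e^{-(1-\delta)k}}{1+\sqrt{2k}}.$$
Since $M\ge ce^k$, some candidate does so with probability tending to one. That candidate is flagged as soon as
$$(1-\delta)^2\,t\,\rho/r^*\ge1+2\delta.$$
Under this condition, Markov's inequality shows that at least $(1-\delta)b$ subspaces contribute with probability tending to one.

Finally, $k/m\ge(1-1/B)I/d$. By concavity of $s\mapsto1-e^{-s}$,
$$t^2\ge(1-\delta)(1-1/B)\big(1-e^{-2I/d}\big).$$
Letting $\delta\to0$ gives $\kappa_2\le(1+o(1))(1-e^{-2I/d})^{-1/2}$. The same concavity shows that this agrees asymptotically with the lower bound. ∎
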